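# The Dimension of Ideal Metric Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal metric measure space (ideal mm-space) is a point added to the space of mm-spaces when it is completed in Gromov's observable distance. Gigli–Suzuki–Vincini (2026) realised these points as extended metric measure spaces and showed that their full-measure subsets are non-separable, hence of infinite Hausdorff dimension.

We study how far this infinite-dimensionality can be strengthened. If $\delta_N$ is the observable distance from an ideal mm-space to the spaces with at most $N$ points, we prove that
$$\sum_{N\ge3}\frac{\delta_N}{N\log\log N}=\infty .$$
Conversely, every positive non-increasing sequence for which this series diverges dominates the sequence $(\delta_N)$ of some ideal mm-space. We also prove that a metric space embeds bi-Lipschitzly into every ideal mm-space if and only if it is bounded, separable and bi-Lipschitz equivalent to an ultrametric space.

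In the opposite direction, we construct a dense family of ideal mm-spaces whose finite-distance components are real trees and whose Sobolev calculus has a single partial derivative. These spaces satisfy a log-Sobolev inequality and have an ultracontractive heat semigroup.

## 1 Introduction

### 1.1 Background

**Ideal mm-spaces.** Let $\mathcal X$ be the set of isomorphism classes of complete separable metric spaces with a Borel probability measure (*mm-spaces*). Gromov's observable distance $\mathsf d_{\rm conc}$ compares two such spaces through their $1$-Lipschitz functions [Gro99, Shi16]. It is not complete, and the new points of its completion are called *ideal mm-spaces*.

Gigli, Suzuki and Vincini [GSV26] described these points using the *extended metric measure spaces* (*emm-spaces*) of [AGS14]. An emm-space $(X,\tau,\mathsf d,\mathfrak m)$ consists of a Polish space, a Borel probability measure, and a complete lower semicontinuous distance with values in $[0,\infty]$ whose topology is finer than $\tau$. An isomorphism is a measure-preserving map that is isometric on a set of full measure.

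Let $\mathrm{Lip}_1(X,\mathfrak m)$ consist of the measurable functions that are $1$-Lipschitz on a set of full measure. The space $X$ is *concentrated* if
$$\mathcal L_1(X)=\mathrm{Lip}_1(X,\mathfrak m)/\mathbb R$$
is compact for convergence in measure. By [GSV26, Theorem 1.3], the set $\mathfrak X_{\rm conc}$ of concentrated emm-spaces is the completion of $\mathcal X$. Thus an ideal mm-space is a concentrated emm-space that is not isomorphic to an mm-space.

**Infinite-dimensionality.** The same paper asks which geometric properties ideal mm-spaces can have. It proves that none of their full-measure subsets is separable, and deduces that these subsets have infinite Hausdorff dimension [GSV26, Theorem 1.5].

This deduction would apply equally to an uncountable discrete space. It gives no information on compact subsets, or on the *finite-distance components*, that is, the classes of the relation $\mathsf d<\infty$. It is also not quantitative. We therefore ask:

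> (Q) In which senses, and to what degree, must an ideal mm-space be infinite-dimensional?

### 1.2 Main results

We give two lower bounds, each with a converse, and a family of one-dimensional examples.

**Finite approximation.** For $X\in\mathfrak X_{\rm conc}$ put
$$\delta_N(X)=\inf\{\mathsf d_{\rm conc}(X,Y):Y\in\mathcal X,\ \#Y\le N\}.$$
Let $e_N(X)$ be the infimum of the $\varepsilon$ for which $\mathcal L_1(X)$ is covered by $2^N$ balls of radius $\varepsilon$ in the Ky Fan distance. Both sequences tend to zero, and we determine how fast they can do so when $X$ is ideal.

**Theorem 1.1** (Section 3). *The following hold.*

1. *Every ideal mm-space $X$ satisfies*
$$\sum_{N\ge3}\frac{\delta_N(X)}{N\log\log N}=\infty,\qquad \sum_{N\ge3}\frac{e_N(X)}{N\log\log N}=\infty .$$
2. *Let $(a_N)$ be positive and non-increasing, with $\sum_{N\ge 3} a_N/(N\log\log N)=\infty$. Then there is an ideal mm-space $X$ with $\delta_N(X)\le a_N$ for all $N$, and $e_N(X)\le a_N+1/N$ for all large $N$.*

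For instance, an ideal mm-space can be approximated at the rate $1/\log N$. For any $\kappa>0$, the rate $1/(\log N\,(\log\log N)^\kappa)$ forces the limit to be an mm-space.

**Unavoidable subspaces.** Let $B(x,r)$ denote the closed $\mathsf d$-ball, and put
$$X^\circ=\{x\in X:\mathfrak m(B(x,r))=0\text{ for some }r>0\}.$$
The distortion of an embedding is the product of its Lipschitz constant and that of its inverse.

**Theorem 1.2** (Section 4). *The following hold.*

1. *Let $X$ be an ideal mm-space. Then $\mathfrak m(X^\circ)>0$. For every Borel set $A\subset X^\circ$, almost every $x\in A$ and every $r>0$, each bounded separable ultrametric space embeds into $A\cap B(x,r)$ with distortion at most $24$. Moreover, for every non-decreasing gauge $h:(0,\infty)\to(0,\infty)$, this set contains a $\mathsf d$-compact set of infinite Hausdorff measure $\mathcal H^h$.*
2. *A metric space that embeds bi-Lipschitzly into every ideal mm-space is bounded, separable and bi-Lipschitz equivalent to an ultrametric space.*

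Infinite Hausdorff dimension is therefore already present in compact subsets of single components, and removing a null set does not destroy it.

**One-dimensional ideal mm-spaces.** Write $|Df|_w$ for the minimal weak upper gradient and $\mathsf{Ch}(f)=\frac12\int|Df|_w^2\,d\mathfrak m$ for the Cheeger energy, with domain $W^{1,2}(X)$; see [GSV26, Section 5.4]. If $\mathsf{Ch}$ is quadratic and the Laplacian associated with $2\mathsf{Ch}$ has discrete spectrum, we denote its eigenvalues by $0=\lambda_0\le\lambda_1\le\cdots$.

**Theorem 1.3** (Section 5). *There is a family of ideal mm-spaces, dense in $\mathfrak X_{\rm conc}$, each member $X$ of which has the following properties.*

1. *Every finite-distance component is a complete real tree with more than one point.*
2. *There is a linear map $\partial:W^{1,2}(X)\to L^2(X)$ with $|Df|_w=|\partial f|$. If $|Df|_w\le1$, then $f\in\mathrm{Lip}_1(X,\mathfrak m)$.*
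3. *The heat semigroup is bounded from $L^2$ to $L^\infty$ at every positive time. The spectrum is discrete, with $\lambda_k\ge(\log k)^{2-o(1)}$. A Poincaré inequality and a log-Sobolev inequality hold.*
4. *$\delta_N(X)=O\big((\log\log N)^3/\log N\big)$.*

Non-trivial real trees have topological and Nagata dimension one [LS05], and (2) says that the first-order calculus has rank one. Hence the Hausdorff dimension in [GSV26] cannot be replaced by any of these three dimensions, even under the functional inequalities studied there.

### 1.3 An application

The proof of Theorem 1.1 also bounds the growth of eigenvalues, without any curvature assumption.

**Corollary 1.4.** *Let $X$ be an ideal mm-space with quadratic Cheeger energy and discrete spectrum. Then*
$$\liminf_{k\to\infty}\frac{\lambda_k}{(\log k)^{2+\kappa}}=0\qquad\text{for every }\kappa>0 .$$

By Theorem 1.3(3), the exponent $2$ cannot be lowered.

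### 1.4 Further remarks

**Related work on finite spaces.** For a single $N$-point space, a loss of order $\log N$ between distances and Lipschitz observables is classical, and expanders are extremal [Bou85, LLR95]. See [NRS05] for the connection with the observable diameter.

Our covering lemma uses the exponential shifts of Miller–Peng–Xu [MPX13] and random signs as in Rao [Rao99]. The use of partitions with a small padding probability follows Mendel–Naor [MN07]. What we add is a reduction of the number of covering balls in which the radius grows only additively. This allows iteration over infinitely many scales and produces the exact series.

**Related work on ultrametric subsets.** Theorem 1.2 belongs to the family of nonlinear Dvoretzky theorems [BFM86, MN13]. Those results assume large cardinality or large Hausdorff dimension of a compact space. Here the input is concentration, and the large compact sets are part of the conclusion.

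**Related work on limits of graphs.** Branched covers of graphs were used to construct ordinary mm-spaces with a one-dimensional calculus by Laakso [Laa00] and Cheeger–Kleiner [CK15]. See [BE04] for diffusions on such spaces. We use expanders as fibres, combining the theorem of Bourgain–Gamburd [BG08] with Margulis's girth argument [Mar82]. Bounded heat kernels together with an almost everywhere infinite intrinsic distance were previously known on infinite-dimensional tori, from the work of Bendikov and Saloff-Coste; see [BS00].

## 2 Preliminaries

### 2.1 Extended metric measure spaces

The Ky Fan distance is
$$\mathsf d_{L^0}(f,g)=\inf\{\varepsilon>0:\mathfrak m(|f-g|>\varepsilon)\le\varepsilon\}.$$
The distance $\mathsf d_{\rm conc}(X,Y)$ is the infimum, over couplings $\pi$ of the two measures, of the Hausdorff distance in $L^0(\pi)$ between the two sets of $1$-Lipschitz functions.

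The inverse limit $X=\varprojlim X_n$ of mm-spaces under measure-preserving $1$-Lipschitz maps has projections $\mathsf p_n$, the limit topology and measure, and the distance $\sup_n\mathsf d_{X_n}(\mathsf p_nx,\mathsf p_ny)$. We identify functions on $X_n$ with their pullbacks. We use the following results.

* **(F1)** Every emm-space is isomorphic to a *cube model*: a product $Q=\prod_i[-M_i,M_i]$ with the product topology, the $\ell^\infty$ distance and some probability measure [SY26, Lemma 2.10 and its proof].
* **(F2)** A concentrated emm-space with a $\mathsf d$-separable Borel set of full measure is isomorphic to an mm-space [GSV26, Proposition 4.4].
* **(F3)** A bounded Borel $1$-Lipschitz function on a Borel subset extends to an element of $\mathrm{Lip}_1(X,\mathfrak m)$ [GSV26, Section 3.2].
* **(F4)** If $X=\varprojlim X_n$, then $\mathrm{Lip}_1(X,\mathfrak m)$ is the $L^0$-closure of $\bigcup_n\mathrm{Lip}_1(X_n)$ [GSV26, Sections 3.2–3.3].
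* **(F5)** If $X=\varprojlim X_n$, then $\mathsf{Ch}_X$ is the $L^2$-lower semicontinuous envelope of $\inf_n\mathsf{Ch}_{X_n}$. Moreover, $|D(g\circ\mathsf p_n)|_w\le|Dg|_w\circ\mathsf p_n$ ([SY26, Theorem 4.6] and [GSV26, Section 5.4]).

**Lemma 2.1.** *Let $X=\varprojlim X_n$. Suppose that every $f\in\mathrm{Lip}_1(X_n)$ is within Ky Fan distance $\eta_n$ of $\mathrm{Lip}_1(X_{n-1})$, where $\sum\eta_n<\infty$. Then $X$ is concentrated and $\mathsf d_{\rm conc}(X,X_n)\le\sum_{i>n}\eta_i$.*

*Proof.* By (F4) and the triangle inequality, $\mathrm{Lip}_1(X,\mathfrak m)$ lies within distance $\sum_{i>n}\eta_i$ of its subset $\mathrm{Lip}_1(X_n)$. Each $\mathcal L_1(X_n)$ is compact. Thus $\mathcal L_1(X)$ is totally bounded, and it is complete because it is closed in $L^0/\mathbb R$. ∎

### 2.2 Expanders

A family of regular graphs of fixed degree with a uniform spectral gap has exponential concentration [AM85]. That is, for the uniform measure and every function $f$ that is $1$-Lipschitz in the graph distance,
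$$\mathfrak m\Big(\Big|f-\int f\,d\mathfrak m\Big|>t\Big)\le Ce^{-ct},\qquad t>0. \tag{2.1}$$

Throughout the paper, $N_j=2^{2^j}$. We fix $8$-regular expanders $G_j$ with $N_j$ vertices for $j\ge1$, allowing loops and multiple edges [GG81]. A ball of radius $r$ in $G_j$ has at most $9^r$ vertices.

## 3 Finite approximation of ideal mm-spaces

The sum of $1/(N\log\log N)$ over $N_j\le N<N_{j+1}$ is comparable to $2^j/j$. For a non-negative non-increasing sequence, therefore,
$$\sum_{N\ge3}\frac{a_N}{N\log\log N}<\infty\iff\sum_{j\ge1}\frac{2^j}{j}\,a_{N_j}<\infty . \tag{3.1}$$
The right-hand condition is unchanged if $N_j$ is replaced by $N_{j+i}$ for a fixed $i$.

### 3.1 From observables to coverings

Let $X$ be a cube model. Let $\mathsf d_k$ be the $\ell^\infty$ semidistance of the first $k$ coordinates, and let $B_k(S,R)$ be the closed $R$-neighbourhood of $S$ for $\mathsf d_k$. Put
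$$\mathcal B=\{f\in\mathrm{Lip}_1(X,\mathfrak m):|f|\le1\}.$$
We say that $X$ satisfies $\mathsf C(N,\varepsilon,\theta)$ if $\mathcal B$ can be partitioned into at most $2^N$ classes such that $\mathfrak m(|f-g|>\varepsilon)\le\theta$ whenever $f$ and $g$ are in the same class.

**Lemma 3.1** (Reduction of a covering). *Assume $\mathsf C(N,\varepsilon,\theta)$ with $N\ge2$ and $0<\varepsilon\le1$. Let $1/N\le p\le1/2$ and put*
$$\Delta=\frac{24\,\varepsilon\log N}{\log(1/p)},\qquad \eta=\frac{10(\theta+N^{-1/2})}{p}.$$
*For all $k$, all $R\ge0$ and every $S\subset Q$ with $\#S\le N^6$, there is $S'\subset S$ with $\#S'\le N^3$ and*
$$\mathfrak m(B_k(S',R+\Delta))\ge\mathfrak m(B_k(S,R))-\eta .$$

*Proof.* We may assume $\#S\ge2$.

*Random cells.* Let $(\xi_c)_{c\in S}$ be independent exponential variables of rate $\beta=\log(1/p)/(2\varepsilon)$. Define
$$u_c=\xi_c-\mathsf d_k(\cdot,c),\qquad f_c=\tfrac12\Big(u_c-\max_{c'\ne c}u_{c'}\Big)_+,\qquad A_c=\{f_c>\varepsilon\}.$$
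The $f_c$ are $1$-Lipschitz, and at each point at most one of them is positive. If $f_c(x)>0$ and $f_{c'}(y)>0$ with $c\ne c'$, then
$$f_c(x)+f_{c'}(y)\le\tfrac12\big(u_c(x)-u_{c'}(x)+u_{c'}(y)-u_c(y)\big)\le\mathsf d_k(x,y).$$
Hence $\sum_c\sigma_cf_c$ is $1$-Lipschitz for every choice of signs $\sigma$. Let $f_\sigma\in\mathcal B$ be its truncation to $[-1,1]$.

For every real $t$ we have $\mathbb P(\xi_c>t+2\varepsilon)\ge p\,\mathbb P(\xi_c>t)$. Conditioning on the other variables and summing over $c$ gives
$$\mathbb P\Big(x\in\bigcup_cA_c\Big)\ge p\qquad\text{for every }x. \tag{3.2}$$
If $x\in A_c\cap B_k(S,R)$, then $u_c(x)\ge-R$, so $\mathsf d_k(x,c)\le R+\xi_c$. Moreover,
$$\mathbb P(\max_c\xi_c>\Delta)\le N^6e^{-\beta\Delta}=N^{-6}\le p/4. \tag{3.3}$$

*Small cells carry little mass.* Fix the values of the $\xi_c$. Let
$$T=\{c:\mathfrak m(A_c)>N^{-2}\},\qquad A=\bigcup_{c\notin T}A_c .$$
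Then $\#T\le N^2$. Choose independent uniform sign vectors $\sigma,\sigma'$ and set
$$W=\sum_{c\notin T}\mathfrak m(A_c)\,\mathbf 1_{\{\sigma_c\ne\sigma'_c\}}.$$
With probability at least $2^{-N}$, the functions $f_\sigma$ and $f_{\sigma'}$ lie in the same class, and then $W\le\theta$. On the other hand, $\sum_{c\notin T}\mathfrak m(A_c)^2\le N^{-2}$, so Hoeffding's inequality gives
$$\mathbb P\big(W\le\tfrac12\mathfrak m(A)-N^{-1/2}\big)\le e^{-2N}<2^{-N}.$$
Consequently, for all values of the $\xi_c$,
$$\mathfrak m(A)\le2\theta+2N^{-1/2}. \tag{3.4}$$

*Sampling the centres.* Now let the $\xi_c$ be random again. By (3.4), Fubini's theorem and Markov's inequality, $\mathbb P(x\in A)\le p/4$ outside a set of points $x$ of measure at most $8(\theta+N^{-1/2})/p$. For every remaining $x\in B_k(S,R)$, (3.2) and (3.3) yield
$$\mathbb P\big(x\in B_k(T,R+\Delta)\big)\ge p/2 .$$
Let $S'$ be the union of $N$ independent copies of $T$. Each such $x$ is missed by $B_k(S',R+\Delta)$ with probability at most $e^{-Np/2}\le2/(Np)$. Hence some realisation of $S'$ has the required property. ∎

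**Proposition 3.2.** *Let $X$ be concentrated. Suppose that $\mathsf C(N_j,\varepsilon_j,\theta_j)$ holds for all large $j$, with $0<\varepsilon_j\le1$. Suppose also that there are $p_j\in[1/N_j,1/2]$ with*
$$\sum_j\frac{2^j\varepsilon_j}{\log(1/p_j)}<\infty,\qquad\sum_j\frac{\theta_j+N_j^{-1/2}}{p_j}<\infty .$$
*Then $X$ is isomorphic to an mm-space.*

*Proof.* Take a cube model. Let $\Delta_j,\eta_j$ be the numbers given by Lemma 3.1. The tails $R_j=\sum_{i\ge j}\Delta_i$ and $\zeta_j=\sum_{i\ge j}\eta_i$ tend to zero.

Fix a large $j$ and any $k$. For some $J>j$, the cube is covered by $N_J^3$ balls of radius $1/k$ for $\mathsf d_k$. Since $N_{i+1}^3=N_i^6$, we can apply Lemma 3.1 successively for $i=J-1,\dots,j$. We obtain a set $S_k$ of at most $N_j^3$ points with
$$\mathfrak m\big(B_k(S_k,R_j+1/k)\big)\ge1-\zeta_j .$$

List $S_k$ as an $N_j^3$-tuple, and pass to a subsequence of $k$ along which these tuples converge in the product topology. Let $S^j$ be the limit. A point lying in infinitely many of the corresponding neighbourhoods is within $\mathsf d$-distance $R_j$ of $S^j$. Thus $\mathfrak m(B(S^j,R_j))\ge1-\zeta_j$.

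The Borel set $\limsup_jB(S^j,R_j)$ has full measure and lies in the $\mathsf d$-closure of the countable set $\bigcup_jS^j$. We conclude by (F2). ∎

### 3.2 The lower bounds

*Proof of Theorem 1.1(1).* Put $s_N=4\min(\delta_N,e_N)+2^{3-N}$. We claim that $\mathsf C(N^2,s_N,s_N)$ holds for all large $N$. Let $\varepsilon=\min(\delta_N,e_N)+2^{-N-1}$, which we may assume is less than $1/2$.

Suppose first that $\delta_N<\varepsilon$. Couple $X$ with a space $Y$ of at most $N$ points so that each $f\in\mathcal B$ is within Ky Fan distance $\varepsilon$ of some $g:Y\to[-1,1]$. Divide $[-1,1]$ into $2^N$ equal intervals, and classify $f$ by the intervals containing the values of $g$. There are at most $2^{N^2}$ classes. Two functions in one class differ by at most $2\varepsilon+2^{1-N}$ outside a set of measure $2\varepsilon$.

Suppose next that $e_N<\varepsilon$. In each covering ball that meets the image of $\mathcal B$, fix a representative $h\in\mathcal B$. Every $f\in\mathcal B$ in that ball satisfies $\mathsf d_{L^0}(f,h+c)<2\varepsilon$ for some constant $c$, and necessarily $|c|\le3$. Classify $f$ by the ball and by the position of $c$ among $2^N$ equal subintervals of $[-3,3]$. There are at most $2^{2N}$ classes. Two functions in one class differ by at most $4\varepsilon+6\cdot2^{-N}$ outside a set of measure $4\varepsilon$. This proves the claim.

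If either series in the statement converges, then $\sum_j2^js_{N_{j-1}}/j<\infty$ by (3.1). Proposition 3.2 applies with $\varepsilon_j=\theta_j=s_{N_{j-1}}$ and $p_j=2^{-j/2}$, so $X$ is not ideal. ∎

*Proof of Corollary 1.4.* Suppose that $\lambda_k\ge c(\log k)^{2+\kappa}$ for all large $k$. Every $f\in\mathcal B$ has $\|f\|_2\le1$ and $2\mathsf{Ch}(f)\le1$. It is therefore within $L^2$-distance $\lambda_k^{-1/2}$ of the unit ball in the span of the first $k$ eigenfunctions. For $k\ge4$, that ball is covered by $(3k)^k\le2^{k^2}$ balls of radius $1/k$.

Taking $k=N_{j-1}$, we partition $\mathcal B$ into at most $2^{N_j}$ classes of $L^2$-diameter at most $w_j=C2^{-j(1+\kappa/2)}$. Chebyshev's inequality gives $\mathsf C(N_j,jw_j,j^{-2})$. Proposition 3.2 with $p_j=1/2$ shows that $X$ is not ideal. ∎

### 3.3 Sharpness

*Proof of Theorem 1.1(2).* We may assume $a_N\to0$, since otherwise we can replace $a_N$ by $c/\log(N+1)$ with a small $c>0$. Put $\beta_j=a_{N_{j+2}}-a_{N_{j+3}}$ for $j\ge1$. By (3.1),
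$$\infty=\sum_j\frac{2^j}{j}a_{N_{j+2}}=\sum_i\beta_i\sum_{j\le i}\frac{2^j}{j}\le C\sum_i\frac{2^i}{i}\beta_i .$$
The last series still diverges when restricted to $J=\{j:\beta_j\ge4^{-j}\}$.

Choose $L\ge1$ such that $Ce^{-cLj}\le4^{-j}$ for all $j\ge1$, with the constants of (2.1). For $j\in J$, multiply the graph distance of $G_j$ by $\beta_j/(Lj)$. Let $X_n$ be the $\ell^1$-product of these spaces over $j\in J$, $j\le n$, and let $X=\varprojlim X_n$.

For $n\in J$, averaging $f\in\mathrm{Lip}_1(X_n)$ over the last factor gives an element of $\mathrm{Lip}_1(X_{n-1})$. By (2.1), it differs from $f$ by more than $\beta_n$ on a set of measure at most $4^{-n}\le\beta_n$. By Lemma 2.1, $X$ is concentrated and
$$\mathsf d_{\rm conc}(X,X_n)\le\sum_{j>n}\beta_j=a_{N_{n+3}} .$$

Since $X_0$ is a point, $\delta_N(X)\le a_N$ for $N\le N_3$. If $N_{n+2}\le N\le N_{n+3}$, then $\#X_n\le N_{n+1}\le\sqrt N$, and again $\delta_N(X)\le a_N$.

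In this range the diameter of $X_n$ is at most $a_1N$. Normalise functions to vanish at one point and round their values. This covers $\mathcal L_1(X_n)$ by at most $(2a_1N^2+1)^{\sqrt N}$ balls of radius $1/N$. For large $N$ this number is at most $2^N$, so $e_N(X)\le a_N+1/N$.

Finally, two independent vertices of $G_j$ are at graph distance at most $2^j/8$ with probability at most $9^{2^j/8}/N_j\le N_j^{-1/2}$. By the Borel–Cantelli lemma and the divergence of $\sum_{j\in J}2^j\beta_j/j$, we have $\mathsf d=\infty$ almost everywhere on $X\times X$. Hence $X$ is ideal. ∎

## 4 Subspaces of ideal mm-spaces

### 4.1 Chains

In this subsection, $X$ is a concentrated cube model. For $R>0$, define the Borel set
$$X^R=\{x:\mathfrak m(B(x,R))=0\}.$$
An *$\varepsilon$-chain* is a finite sequence whose consecutive terms are at distance at most $\varepsilon$.

**Lemma 4.1.** *For every $\varepsilon>0$, each Borel set $A\subset X^R$ of positive measure contains an $\varepsilon$-chain whose endpoints are more than $R$ apart. In particular, the distances realised in $A$ are dense in $[0,R]$.*

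*Proof.* Suppose there is no such chain. Choose a $\tau$-compact $K\subset A$ of positive measure. Let $[x]$ be the set of points joined to $x$ by an $\varepsilon$-chain in $K$, so that $[x]\subset B(x,R)$.

The relation $\{\mathsf d\le\varepsilon\}\cap K^2$ is compact, so the equivalence relation it generates is $\sigma$-compact. Hence, for a countable base $(V_i)$ of $\tau$, the map
$$\Phi:K\to\{0,1\}^{\mathbb N},\qquad\Phi(x)_i=\mathbf 1_{\{[x]\cap V_i\ne\emptyset\}},$$
is Borel. It is constant on each class. If $\Phi(y)=\Phi(x)$, then $y$ lies in the $\tau$-closure of $[x]$, and hence in the $\tau$-closed null set $B(x,R)$. Thus the law of $\Phi$ has no atoms.

There are consequently Borel functions $\sigma_n$ of $\Phi$ that are independent uniform signs under $\mathfrak m(\cdot\,|K)$. Different classes are at distance at least $\varepsilon$, so $\varepsilon\sigma_n/2$ is $1$-Lipschitz on $K$. Extend it to $f_n\in\mathrm{Lip}_1(X,\mathfrak m)$ by (F3). For $n\ne n'$, the function $f_n-f_{n'}$ takes each of the values $\pm\varepsilon$ on a set of measure at least $\mathfrak m(K)/4$. This contradicts the compactness of $\mathcal L_1(X)$.

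For the last assertion, note that the distance from the initial point changes by at most $\varepsilon$ at each step of the chain. ∎

To iterate this lemma, we must ensure that the points it produces avoid exceptional sets. We use the following consequence of Kellerer's duality theorem [Kel84], stated in [BGMS09, Proposition 2.1]. *If a Borel set $\Gamma\subset X\times X$ is null for every coupling of $\mathfrak m$ with itself, then $\Gamma\subset(Z\times X)\cup(X\times Z)$ for some null set $Z$.*

**Lemma 4.2.** *Every Borel set $K\subset X^R$ has a Borel subset $K_0$ with $\mathfrak m(K\setminus K_0)=0$ and the following property. For each $x\in K_0$, each $\tau$-neighbourhood $V$ of $x$ and each non-empty open interval $I\subset(0,R)$, there is $y\in K_0\cap V$ with $\mathsf d(x,y)\in I$.*

*Proof.* It suffices to consider $V$ in a countable base and $I$ with rational endpoints. Suppose $\mathfrak m(K\cap V)>0$, and put
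$$\Gamma=\{(x,y)\in(K\cap V)^2:\mathsf d(x,y)\in I\}.$$
Let $A\subset K\cap V$ have positive measure. By Lemma 4.1, $\Gamma$ meets $(A\setminus Z)^2$ for every null set $Z$. By Kellerer's theorem, $\Gamma\cap A^2$ carries a non-zero finite measure with absolutely continuous marginals.

By exhaustion, a countable weighted sum of such measures has first marginal equivalent to $\mathfrak m|_{K\cap V}$. Disintegrate this sum into probability measures $\pi_x^{V,I}$. For almost every $x\in K\cap V$, the measure $\pi_x^{V,I}$ is carried by $\{y:(x,y)\in\Gamma\}$. Since the second marginal is absolutely continuous, each fixed null set is $\pi_x^{V,I}$-null for almost every $x\in K\cap V$.

Let $Z_0$ be a Borel null set containing all the null sets of the form $K\cap V$, and all $x$ for which some $\pi_x^{V,I}$ is not carried by the indicated set. Inductively, put
$$Z_{n+1}=Z_n\cup\{x\in K\setminus Z_0:\pi_x^{V,I}(Z_n)>0\text{ for some }V\ni x\text{ and some }I\}.$$
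Every $Z_n$ is null. Set $K_0=K\setminus\bigcup_nZ_n$. For $x\in K_0$ and $V\ni x$, each $\pi_x^{V,I}$ is carried by $K_0$, which proves the lemma. ∎

### 4.2 Embedding ultrametric spaces

Let $\mathcal N=\{0,1,2,\dots\}^{\mathbb N}$ carry the ultrametric $\rho(u,v)=4^{-n}$, where $n\ge1$ is the first index at which $u$ and $v$ differ. Every bounded separable ultrametric space embeds into $\mathcal N$ with distortion at most $4$. Indeed, rescale it to diameter at most $1/4$, and let the $n$-th coordinate of a point label its closed ball of radius $4^{-n-1}$.

*Proof of Theorem 1.2(1).* The set $X\setminus X^\circ$ is separable, since a family of disjoint balls of positive measure is countable. By (F2), $\mathfrak m(X^\circ)>0$.

The remaining assertions are invariant under isomorphism, so we take a cube model. Up to a null set, $A$ is a countable union of $\tau$-compact sets $K$, each contained in some $X^R$. Fix one of them, let $K_0$ be given by Lemma 4.2, and take $x\in K_0$ and $0<s<\min(r,R)$.

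For a non-zero finitely supported $u\in\mathcal N$, let $n(u)$ be the index of its last non-zero entry. Let $u^-$ be obtained by replacing this entry by zero. Enumerate the finitely supported sequences in order of increasing $\sum_i iu_i$, so that $u^-$ precedes $u$.

Starting with $\varphi(0)=x$, we choose points $\varphi(u)\in K_0$ such that
$$s4^{-n(u)}<\mathsf d(\varphi(u),\varphi(u^-))<\tfrac98s4^{-n(u)} \tag{4.1}$$
and
$$\mathsf d(\varphi(u),\varphi(v))>\tfrac s2\rho(u,v)\qquad\text{for all earlier }v. \tag{4.2}$$

Suppose the earlier points have been chosen, and write $n=n(u)$. By lower semicontinuity, $\varphi(u^-)$ has a $\tau$-neighbourhood $V$ on which
$$\mathsf d(\cdot,\varphi(v))>\tfrac s2\rho(u^-,v)\qquad\text{for all earlier }v\ne u^- .$$
Use Lemma 4.2 to choose $\varphi(u)\in K_0\cap V$ satisfying (4.1). We verify (4.2) in two cases.

* If $\rho(u^-,v)\ge4^{-n}$, then $\rho(u,v)\le\rho(u^-,v)$, and (4.2) follows from the choice of $V$.
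* Otherwise $u^-$ is the truncation of $v$ after the index $n$. Summing (4.1) gives $\mathsf d(\varphi(u^-),\varphi(v))\le\frac38s4^{-n}$. Hence $\mathsf d(\varphi(u),\varphi(v))>\frac58s4^{-n}$, while $\rho(u,v)=4^{-n}$.

This completes the induction. Summing (4.1) from $u$ and from $v$ to their common truncation gives
$$\tfrac s2\rho(u,v)\le\mathsf d(\varphi(u),\varphi(v))\le3s\rho(u,v).$$
The set $K$ is $\mathsf d$-complete, so $\varphi$ extends to an embedding of $\mathcal N$ into $K\cap B(x,r)$ with distortion at most $6$. This proves the embedding assertion.

Given a gauge $h$, choose integers $k_n\ge2$ with $k_{n-1}h(s4^{-n}/2)\ge n$ for $n\ge2$. Let $\nu$ be the uniform product measure on the compact set $F=\prod_n\{1,\dots,k_n\}$. A set $U\subset F$ of diameter $4^{-n}$ has outer measure at most $1/k_{n-1}$, so
$$h(\operatorname{diam}\varphi(U))\ge n\,\nu^*(U).$$
Since $\nu$ has no atoms, summing over arbitrarily fine covers gives $\mathcal H^h(\varphi(F))=\infty$. ∎

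### 4.3 Sharpness

**Lemma 4.3.** *Let $X$ be ideal. Let $\omega:[0,\infty)\to[0,\infty)$ be bounded, continuous, concave and non-decreasing, and vanish exactly at $0$. Put $\omega(\infty)=\sup\omega$. Then $(X,\tau,\omega\circ\mathsf d,\mathfrak m)$ is ideal.*

*Proof.* The distance $\omega\circ\mathsf d$ is complete and lower semicontinuous, and has the same topology as $\mathsf d$. By (F2), it has no separable Borel subset of full measure.

Given $\varepsilon>0$, choose $L>0$ with $\omega(t)\le\varepsilon+Lt$. Let $f$ be Borel and $1$-Lipschitz for $\omega\circ\mathsf d$ on a Borel set $E$ of full measure. On $E$, the function
$$g(x)=\inf_{y\in E}\big(f(y)+L\mathsf d(x,y)\big)$$
is $L$-Lipschitz for $\mathsf d$ and satisfies $f-\varepsilon\le g\le f$. It is measurable because its strict sublevel sets are analytic. Thus the new space of observables lies within $\varepsilon$ of the compact set $L\cdot\mathcal L_1(X)$. It is therefore totally bounded, and hence compact. ∎

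*Proof of Theorem 1.2(2).* Let $M$ embed bi-Lipschitzly into every ideal mm-space. Lemma 4.3 shows that $M$ is bounded. The Gaussian product with variances $1/n$ is ideal [GSV26, Corollary 1.6], and its components are translates of $\ell^2$. Hence $M$ is separable.

Suppose that $M$ is not bi-Lipschitz equivalent to an ultrametric space. The infimum, over chains joining two points, of the longest step satisfies the ultrametric inequality and is at most the distance. So for every $H>1$ there is a chain with endpoints at some distance $D>0$ and steps at most $D/H$. Stop it when it first reaches distance $D/\sqrt H$ from its initial point. Its endpoints are then at a distance $D'\le2\operatorname{diam}M/\sqrt H$, and its steps are at most $D'/\sqrt H$.

We can thus find chains with $L_n$ steps, each of length at most $D_n/n^3$, whose endpoints are at distance $D_n>0$, where $D_{n+1}\le D_n/4$. Put $h_n=D_n/n^2$. Choose $t_n>0$ inductively so that $\sum_{i<n}h_iL_nt_n/t_i\le h_n/2$, and set
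$$\omega(t)=\sum_nh_n\min(1,t/t_n).$$
Then $\omega(t_n)\ge h_n$ and $\omega(L_nt_n)\le2h_n$.

Take any ideal $X$. By Lemma 4.3, $M$ embeds into $(X,\omega\circ\mathsf d)$ with bi-Lipschitz constants $C^{-1}$ and $C$. For $n>\max(C,2)$, each step in the image of the $n$-th chain has $\omega\circ\mathsf d<h_n$, and hence $\mathsf d<t_n$. The images of its endpoints therefore satisfy
$$\omega\circ\mathsf d\le\omega(L_nt_n)\le2D_n/n^2<D_n/C,$$
which is a contradiction. ∎

## 5 One-dimensional ideal mm-spaces

### 5.1 Construction

An *admissible graph* is a finite connected metric graph with oriented edges of equal length, together with a probability measure of constant positive density on each edge.

Admissible graphs are dense in $\mathfrak X_{\rm conc}$. Indeed, finite mm-spaces with rational distances are dense. Such a space is the vertex set of a complete metric graph. We can subdivide this graph into short equal edges and place almost all the mass next to the original vertices.

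**The expanding block.** The matrices
$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
generate a free group of rank two. Hence the elements $b_k=a^kba^{-k}$, $k\ge0$, are free generators of a subgroup. Their operator norms satisfy $\|b_k^{\pm1}\|\le3(1+2k)^2$.

For a prime $q$, let $\Gamma_q=\mathrm{SL}_2(\mathbb F_q)$. Let $H_q$ be the $3$-regular bipartite graph on two copies of $\Gamma_q$, in which $g$ in the first copy is joined to $gb_0,gb_1,gb_2$ in the second.

Bourgain and Gamburd [BG08, Theorem 1] proved that, if a finite subset of $\mathrm{SL}_2(\mathbb Z)$ generates a group that is not virtually solvable, then the corresponding Cayley graphs of $\Gamma_q$ have a uniform spectral gap for all large primes $q$. The two-step walk on either side of $H_q$ is a walk on such a Cayley graph, since the $b_ib_j^{-1}$, and likewise the $b_i^{-1}b_j$, generate a non-abelian free group. Thus the $H_q$ are expanders for large $q$.

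Give the edges of $H_q$ length $\ell$, and let $\mu$ be normalised length measure. Write $\bar f=\int f\,d\mu$. With constants independent of $q$ and $\ell$,
$$\mu(|f-\bar f|>t\ell)\le Ce^{-ct}\qquad(f\in\mathrm{Lip}_1), \tag{5.1}$$
$$\int|f-\bar f|^2\,d\mu\le C\ell^2\int|f'|^2\,d\mu\qquad(f\in W^{1,2}). \tag{5.2}$$
These follow from (2.1) and the discrete Poincaré inequality. To pass from vertices to edges, note that a random endpoint of a uniform edge is a uniform vertex. Moreover, the squared oscillation of $f$ on an edge is at most $\ell^2$ times the mean of $|f'|^2$ on that edge.

**The inverse system.** Let $X_0$ be any admissible graph. Given $X_{n-1}$, subdivide it into edges of a small length $\ell_n$. We require that:

* every new edge has measure at least $\ell_n^2$;
* every vertex has degree at most $1/(4\ell_n)$;
* $\ell_1$ is smaller than a suitable absolute constant, and $\ell_n\le\ell_{n-1}^2$ for $n\ge2$.

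Put
$$\Lambda_n=\ell_n^{-1}\log^2(1/\ell_n),$$
and choose a prime $q$ with $\Lambda_n\le\log q\le2\Lambda_n$.

Number the edges of the subdivided graph by $e=0,1,\dots$; there are at most $\ell_n^{-2}$ of them. The vertices of $X_n$ are the pairs $(v,g)$, where $v$ is a vertex of the subdivided graph and $g\in\Gamma_q$. If $e$ runs from $u$ to $v$, join
$$(u,g)\quad\text{to}\quad(v,gb_{3e+i}),\qquad i=0,1,2,$$
by oriented edges of length $\ell_n$. Share the measure of $e$ equally among these $3\#\Gamma_q$ edges, and map each of them isometrically onto $e$.

This defines a surjective, measure-preserving, $1$-Lipschitz map $X_n\to X_{n-1}$. Conjugation by $a^{3e}$ identifies the part of $X_n$ above $e$ with $H_q$. In particular, $X_n$ is connected, and hence admissible. Each of its edges $e'$ satisfies
$$e^{-7\Lambda_n}\le\frac{\ell_n^2}{3q^3}\le\mathfrak m_{X_n}(e')\le e^{-\Lambda_n}. \tag{5.3}$$
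Let $X=\varprojlim X_n$. Its topology $\tau$ is compact.

**Lemma 5.1.** *Every cycle in $X_n$ has length at least $\frac1{10}\log(1/\ell_n)$.*

*Proof.* The graph $X_n$ covers the graph obtained by tripling each edge of the subdivided $X_{n-1}$. The edges of that graph carry distinct free generators $b_k$, and $\|b_k^{\pm1}\|\le\ell_n^{-5}$ for all of them.

A cycle with $L$ edges projects to a closed walk without backtracking. It therefore gives a non-trivial reduced word of length $L$ that equals the identity modulo $q$. Some entry of this integer matrix has absolute value at least $q-1$. Thus $\ell_n^{-5L}\ge q-1\ge e^{\Lambda_n/2}$, which gives the asserted bound on $L\ell_n$. ∎

Let $E_n$ denote conditional expectation with respect to $\mathsf p_n$. On an admissible graph, $W^{1,2}$ consists of the continuous functions that are $H^1$ on each edge, and $|Df|_w=|f'|$.

**Lemma 5.2.** *Let $f\in W^{1,2}(X_n)$. Then $E_{n-1}f\in W^{1,2}(X_{n-1})$, and*
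$$(E_{n-1}f)'=E_{n-1}(f'),\qquad\|f-E_{n-1}f\|_2^2\le C_0\ell_n^2\|f'\|_2^2 .$$
*If $f$ is $1$-Lipschitz, then so is $E_{n-1}f$, and*
$$\mathsf d_{L^0}(f,E_{n-1}f)\le C_0\ell_n\log(1/\ell_n).$$
*Here $C_0$ is an absolute constant.*

*Proof.* On a subdivided edge $e$, the function $E_{n-1}f$ is the average of $f$ over the copies of $e$. Averaging commutes with differentiation. Each vertex above an endpoint $v$ of $e$ meets exactly three copies of $e$. So the boundary value at $v$ is the average of $f$ over $\{v\}\times\Gamma_q$, which does not depend on $e$. This proves continuity, the derivative formula and the Lipschitz assertion.

Conditional expectation is an orthogonal projection, so $\|f-E_{n-1}f\|_2$ is at most the distance from $f$ to its blockwise mean. Summing (5.2) over the blocks gives the $L^2$ estimate.

If $f$ is $1$-Lipschitz, then $E_{n-1}f$ differs from the blockwise mean by at most $\ell_n$. The Ky Fan estimate follows from (5.1), with $t$ a large multiple of $\log(1/\ell_n)$. ∎

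### 5.2 Proof of Theorem 1.3

**Ideality and density.** By Lemmas 2.1 and 5.2, $X$ is concentrated and
$$\mathsf d_{\rm conc}(X,X_n)\le C\ell_{n+1}\log(1/\ell_{n+1}). \tag{5.4}$$
Since $X_0$ is arbitrary and $\ell_1$ can be arbitrarily small, these spaces are dense in $\mathfrak X_{\rm conc}$.

By the degree bound, a ball of radius $R$ in $X_n$ meets at most $\ell_n^{-(R/\ell_n+3)}$ edges. By (5.3), its measure is at most
$$\exp\big((R/\ell_n+3)\log(1/\ell_n)-\Lambda_n\big),$$
which tends to zero. Every ball of finite radius in $X$ is therefore null, and $X$ is ideal.

**Proof of (1).** Let $\mathsf d(x,y)=D<\infty$. Choose $z^n\in X$ projecting to a midpoint of $\mathsf p_nx$ and $\mathsf p_ny$. Any $\tau$-limit point $z$ of this sequence satisfies $\mathsf d(x,z)\le D/2$ and $\mathsf d(z,y)\le D/2$. Thus each component is complete and has midpoints, so it is geodesic.

Take four points with mutual distances at most $D$. Their projections to $X_n$, and the geodesics joining them, lie in a ball of radius $2D$. By Lemma 5.1, this ball is a tree for large $n$. The four-point inequality for trees passes to the limit. Each component is therefore geodesic and $0$-hyperbolic, which means that it is a real tree.

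Finally, an edge of $X_0$ through $\mathsf p_0x$ lifts successively to paths of the same length through $\mathsf p_1x,\mathsf p_2x,\dots$. These define a non-constant Lipschitz path through $x$. So no component is a point.

**Proof of (2).** The functional $f\mapsto\sup_n\mathsf{Ch}_{X_n}(E_nf)$ is lower semicontinuous on $L^2(X)$. By Lemma 5.2, it agrees with $\mathsf{Ch}_{X_n}$ on $W^{1,2}(X_n)$. Since $E_nf\to f$ in $L^2$, (F5) gives
$$2\mathsf{Ch}_X(f)=\sup_n\|(E_nf)'\|_2^2 ,$$
where a term is infinite if $E_nf\notin W^{1,2}(X_n)$.

For $f\in W^{1,2}(X)$, the functions $(E_nf)'$ form an $L^2$-bounded martingale. Let $\partial f$ be its limit. Then $\partial$ is linear, and
$$2\mathsf{Ch}_X(f)=\|\partial f\|_2^2,\qquad\partial E_nf=E_n\partial f . \tag{5.5}$$
In particular, $\mathsf{Ch}_X(f-E_nf)\to0$. By (F5) and subadditivity of weak gradients,
$$|Df|_w\le|E_n\partial f|+|D(f-E_nf)|_w .$$
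Letting $n\to\infty$ gives $|Df|_w\le|\partial f|$, and (5.5) forces equality.

If $|\partial f|\le1$, then every $E_nf$ is $1$-Lipschitz on $X_n$. Their almost everywhere limit $f$ belongs to $\mathrm{Lip}_1(X,\mathfrak m)$.

**Proof of (3).** Let $\Pi_\lambda$ be the spectral projection of the Laplacian for $[0,\lambda]$. By (5.5), the $E_n$ commute with $\Pi_\lambda$. Summing Lemma 5.2 over martingale differences gives
$$\|f-E_nf\|_2^2\le C_0\ell_{n+1}^2\|\partial f\|_2^2 . \tag{5.6}$$

For large $\lambda$, choose $n\ge1$ with $(C_0\ell_n^2)^{-1}\le\lambda<(C_0\ell_{n+1}^2)^{-1}$. By (5.6), the range of $\Pi_\lambda$ meets $\ker E_n$ only in zero. It is therefore contained in $W^{1,2}(X_n)$.

The one-dimensional Sobolev inequality on an edge, together with (5.3), gives
$$\|f\|_\infty^2\le2e^{7\Lambda_n}\big(\|f\|_2^2+\ell_n^2\|f'\|_2^2\big),\qquad f\in W^{1,2}(X_n).$$
Since $\Lambda_n\le C\sqrt\lambda\log^2\lambda$, we obtain
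$$\|\Pi_\lambda\|_{L^2\to L^\infty}^2\le\exp\big(C\sqrt\lambda\log^2\lambda\big). \tag{5.7}$$

On a probability space, the left-hand side bounds the rank of $\Pi_\lambda$. So the spectrum is discrete and $\log k\le C\sqrt{\lambda_k}\log^2\lambda_k$ for large $k$. This gives $\lambda_k\ge(\log k)^{2-o(1)}$. By (5.7), the heat semigroup also satisfies
$$\|P_t\|_{L^2\to L^\infty}\le\sum_{i\ge0}e^{-ti}\|\Pi_{i+1}\|_{L^2\to L^\infty}<\infty\qquad(t>0).$$

The Poincaré inequality follows from (5.6) with $n=0$ and the Poincaré inequality on $X_0$. Ultracontractivity implies a defective log-Sobolev inequality, and the Poincaré inequality removes the defect [BGL14, Sections 5.1–5.2].

**Proof of (4).** Let $e^{14\Lambda_n}\le N\le e^{14\Lambda_{n+1}}$ with $n\ge1$. By (5.3), $X_n$ has at most $\sqrt N$ edges. Cut each edge into $\lfloor\sqrt N\rfloor$ equal arcs and move the mass of each arc to its midpoint. This gives $\delta_N(X_n)\le N^{-1/2}$. With $\ell=\ell_{n+1}$, (5.4) yields
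$$\delta_N(X)\le N^{-1/2}+C\ell\log(1/\ell).$$

If $\ell\le1/\log N$, the last term is $O(\log\log N/\log N)$. Otherwise $\log(1/\ell)\le\log\log N$, and the inequality $\log N\le14\Lambda_{n+1}$ gives $\ell\le14(\log\log N)^2/\log N$. In both cases $\delta_N(X)=O((\log\log N)^3/\log N)$. ∎
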